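# How Many Levels of Parallelism Does Elastic Hyperparameter Tuning Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hyperparameter tuner working under a deadline and a budget must decide how many resources each trial receives. SEER (Dunlap et al., SoCC 2021) runs logarithmically many levels of parallelism side by side, whereas the system it extends shares resources equally within each stage. We ask how far the number of levels can be reduced.

We work in the model of SEER's analysis, with randomly sampled configurations, a common sublinear scaling function, and at most $M$ resources per trial. We restrict a policy to $m$ distinct levels at any one time, give it $s\ge1$ times the deadline, and bound the factor by which its budget must grow at a constant success probability. A factor $M^{1/\lfloor ms\rfloor}$ always suffices. For fixed $m,s$, high enough confidence and worst-case scaling, this exponent is needed merely to match SEER. If the distribution of learning curves is known and $s\ge1+\epsilon$ for a fixed $\epsilon>0$, the worst-case factor is $\exp\big(\Theta(\sqrt{\log M/(ms)})\big)$, up to constant factors. Hence, at any fixed $s$, a bounded overhead for all scaling functions requires $\Omega(\log M)$ simultaneous levels, even on known workloads. We also give upper and lower bounds for each individual scaling function in terms of one explicit sum.

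## 1 INTRODUCTION

Finding good hyperparameters means training many candidate models, most of which are thrown away. On the cloud, this search is limited by a deadline $T$ and a budget $B$ of resource-time. Adding resources to a trial makes it train faster, but makes each unit of training more expensive. We call the number of resources given to a trial its *width*.

Dunlap et al. [2] formalized this problem and proposed SEER. Besides resizing the cluster, SEER uses *skewed stages*, in which brackets of widths $1,2,4,\dots,M$ run at the same time. Its authors had to modify the Rubberband scheduler [11] to allow this, because Rubberband gives all trials in a stage the same share [2, Section 5].

It is not obvious that skew is needed. An equal-share policy can try different widths one after another, pause trials, and react to what it sees. Moreover, the motivation for the brackets is to hedge against an unknown convergence rate. One might therefore expect a tuner that knows its workload to do without them. We show that both expectations fail for general scaling functions, and we measure by how much.

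We make three contributions. Each concerns policies that sample configurations at random, use at most $m$ widths at a time, and have deadline $sT$.

First, for fixed $m,s$ and a high enough constant success probability, we find the exact worst-case exponent of the budget overhead, which is $1/\lfloor ms\rfloor$. SEER itself witnesses the lower bound. In particular, an equal-share policy with $s<2$ may need the square of SEER's average cluster size, up to logarithmic factors.

Second, we show that skew is valuable even when there is nothing to hedge against. For a known workload and $s\ge1+\epsilon$, the worst-case overhead is $\exp(\Theta(\sqrt{\log M/(ms)}))$ up to constant factors. For fixed $m,s$, this exceeds every power of $\log M$. With $m=s=1$ the overhead can be polynomial in $M$.

Third, we identify which scaling functions make skew valuable. For each one we define a sum $N(R)$. When $s\ge1+\epsilon$, the threshold for overhead about $R$ is $ms\asymp N(R)$ for unknown workloads and $ms\asymp N(R)/\log R$ for known ones.

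All of our lower bounds apply to randomized, adaptive policies that know the scaling function and can pause, resume and resize at no charge.

## 2 RELATED WORK

**Successive halving** [4, 5] and **Hyperband** [6] decide how long each configuration is trained. **HyperSched** [8] adds a deadline on a fixed cluster, and **Rubberband** [11] lowers the cloud cost of a given tuning job. **SEER** [2] builds the job from $T$ and $B$. Its analysis gives an upper bound on the error, and does not address whether its brackets are necessary. We use its model but none of its theorems.

Thananjeyan et al. study stochastic best arm identification with a divisible resource [14] and with a deadline measured in rounds [15]. In [14], an algorithm that splits the resource evenly within each round is close to optimal. There, many pulls of one arm can run side by side. Here, a trial can be accelerated only by widening it.

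In scheduling, **EQUI** [3] divides processors equally among jobs. Berg et al. [1] prove that it minimizes mean response time for exponential job sizes and a common speedup curve, and note that this fails for general sizes. Li et al. [7] allocate cloud GPUs to a stream of training jobs under a budget. The constraint closest to ours arises for **voltage islands**, where several cores share one supply voltage. Pagani and Chen [12] and Pagani et al. [13] prove approximation factors for energy in that setting. In all of this work every job must be completed. A tuner needs only one success and may discard any trial that is inconvenient to schedule, which is the main obstacle to a lower bound. We know of no earlier bound on the number of simultaneous widths that a search needs.

We borrow several classical ideas. Time-slicing uses McNaughton's wrap-around rule [10]. Hard instances with an unknown success threshold, and repetition of the most cost-effective single run, go back to the work of Luby et al. [9] on restarts. We also use Ville's inequality [16]: a nonnegative martingale with mean $q$ ever reaches $z>0$ with probability at most $q/z$.

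## 3 METHOD

This section defines the overhead and describes two ways of removing skew from a policy.

### 3.1 Overview

Widths lie in $[M]=\{1,\dots,M\}$, where $M\ge2$ corresponds to $p_{\max}$ in [2]. The scaling function $\lambda$ is nondecreasing, with $\lambda(1)=1$. Sublinear scaling means that the *price* of one unit of work,
$$\kappa(p)=p/\lambda(p),$$
is also nondecreasing. A *workload* is a distribution over loss curves $\ell:[0,\infty)\to[0,1]$, together with a target loss. Each trial receives an independent curve, which gives its loss as a function of the work done on it.

A *policy* runs finitely many stages. For each stage it chooses a length $t>0$, finitely many trials to run, and a width for each of them. A trial at width $p$ gains $\lambda(p)t$ work at cost $pt$, and its loss is observed when the stage ends. All other trials are paused for free. The policy knows $\lambda$ and may be randomized and adaptive. It learns about an individual trial only through its losses.

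A *$(T,B)$-policy* takes time at most $T$ and spends at most $B$ on every run. It *succeeds* if it observes a loss at or below the target, since it can then return that checkpoint. It *solves* a workload if it succeeds with probability at least $3/4$. It has *skew $m$* if each stage uses at most $m$ distinct widths. These widths may change from stage to stage. Equal sharing is skew 1.

For an integer $m\ge1$ and a real $s\ge1$, we define two overheads.

- **Unknown workload.** $\Gamma_{\rm un}(\lambda,m,s)$ is the infimum of those $\Gamma$ with the following property. For all $T,B$ and every $(T,B)$-policy $\pi$, a single $(sT,\Gamma B)$-policy of skew $m$ solves every workload that $\pi$ solves.
- **Known workload.** $\Gamma_{\rm kn}(\lambda,m,s)$ is defined in the same way, except that the policy of skew $m$ may depend on the workload.

We have $1\le\Gamma_{\rm kn}\le\Gamma_{\rm un}$. For the first inequality, take $T=B=1$ and curves that all first reach the target at work 1.

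### 3.2 Time-Slicing the Widths

A *grouping* is a partition of $[M]$ into intervals $I$, each with a *substitute* width $p_I\in[M]$. It has *markup* $R$ if $\kappa(p_I)\le R\kappa(p)$ for all $I$ and all $p\in I$. The *load* of $I$ is $v_I=\max_{p\in I}\lambda(p)/\lambda(p_I)$.

**Algorithm 1** SLICE

**Require:** a policy $\pi$, a grouping, $m$, $s$. For each stage of $\pi$, of length $t$:

1. For each group $I$ that contains a width in use, create a segment of length $v_It$.
2. Lay the segments end to end. Cut them into at most $m$ lanes of length $st$, and run the lanes concurrently.
3. During the segment of $I$, run the trials of that group at width $p_I$. Pause each trial once it has gained the work that $\pi$ would have given it.
4. Pass the resulting losses to $\pi$.

### 3.3 Using a Known Workload

When the workload is known, we can extract a strategy for one trial and run many copies of it. The difficulty is that different copies want different widths at the same moment. We split $[M]$ into $H$ intervals, called *tiers*, and make every copy climb through them on a common timetable. A copy is promoted when its conditional chance of success becomes large enough. It is abandoned if it falls behind the timetable.

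**Algorithm 2** TIMETABLE

**Require:** a workload, a $(T,B)$-policy $\pi$ that solves it, $\epsilon\in(0,1]$, and tiers with least elements $1=b_1<\dots<b_H$.

1. Choose a trial index of $\pi$ that is observed to reach the target with some probability $q>0$, and has expected cost at most $2Bq$. A *copy* runs $\pi$ with this trial real and all other trials simulated from the workload.
2. For each copy, let $Z_n$ be the conditional probability that its real trial succeeds under $\pi$. The conditioning is on the coins of $\pi$, the simulated curves, and the first $n$ stages. Set $W=8B/(\epsilon T)$.
3. Assign stage $n$ to the largest tier $h$ such that $h=1$ or $b_h\le W\max_{n'<n}Z_{n'}$. Do the real trial's work for that stage at the width in tier $h$ nearest to the one that $\pi$ requests. Stages in which the real trial is paused take no time.
4. Split the time $(1+2\epsilon)T$ into consecutive periods of lengths $T_1,\dots,T_H$, chosen in Lemma 10. In period $h$, a copy runs its stages of tier $h$ back to back and then pauses. Abandon the copy if its next such stage would overrun the period.
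5. Run $\lceil6(3/\epsilon)^{H-1}/q\rceil$ independent copies. Halt before the cost would exceed $500(3/\epsilon)^HB$.

Only one tier is active at any time. Algorithm 1 can then reduce the widths within that tier to $m$.

## 4 THEORETICAL ANALYSIS

We now state the results, and prove them in Appendix A. We begin with the guarantee of Algorithm 1.

**Fact 1.** *Consider a grouping with markup $R$ in which every load is at most $s$. Suppose that the groups used in each stage of a $(T,B)$-policy $\pi$ have total load at most $ms$. Then Algorithm 1 is an $(sT,RB)$-policy of skew $m$ that observes every loss that $\pi$ observes.*

Rounding widths to a geometric grid gives part (a) of the next theorem. Part (b) shows that no adaptive policy improves its exponent.

**Theorem 2.** *Fix $m$ and $s$. Let $k=\lfloor ms\rfloor$ and $\delta=1/(4k+4)$.*

*(a) For every $\lambda$ and every $(T,B)$-policy, some $(sT,M^{1/k}B)$-policy of skew $m$ has at least the same success probability on every workload.*

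*(b) There is $c=c(m,s)>0$ with the following property. Let $M$ be a sufficiently large power of $2^k$, let $K\ge1$ be an integer, and set*
$$T=(4^{K+1}-4)/3,\qquad B=K4^KM\log_2(2M).$$
*There are a concave $\lambda$ and $k+1$ workloads on each of which SEER, with inputs $T,B$ and default parameters, succeeds with probability at least $1-\delta$. Every $(sT,B')$-policy of skew $m$ that does the same has*
$$B'\ \ge\ cM^{1+1/k}T\ \ge\ \frac{cM^{1/k}}{K\log_2(2M)}\,B .$$

For example, take $m=K=1$ and $s<2$. SEER then has $B/T=M\log_2(2M)$, while equal sharing needs $B'/T=\Omega(M^2)$.

Next we treat an arbitrary scaling function. Let $J=\lfloor\log_2\lambda(M)\rfloor$. For each *level* $j=0,\dots,J$, let $p_j$ be the least width with $\lambda(p_j)\ge2^j$. Given $R\ge1$, call a width $p$ *cheap for $j$* if $\kappa(p)\le R\kappa(p_j)$. Define
$$\Lambda_j=\max\{\lambda(p):p\text{ is cheap for }j\},\qquad N(R)=\sum_{j=0}^J\frac{2^j}{\Lambda_j}.\tag{1}$$
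The $j$th term is the time needed to do $2^j$ work at the fastest width that is cheap for $j$.

**Theorem 3** (unknown workloads). *For all $\lambda,m,s$ and $R\ge1$:*

*(a) If $N(R)\ge32ms$, then $\Gamma_{\rm un}\ge R/512$.*

*(b) If $\epsilon\in(0,1]$, $s\ge1+\epsilon$ and $N(R)\le\epsilon ms/10$, then $\Gamma_{\rm un}\le R$.*

**Theorem 4** (known workloads). *For all $\lambda,m,s$ and $R\ge1$:*

*(a) If $R\ge2$ and $N(R)\ge384\,ms\ln R$, then $\Gamma_{\rm kn}\ge R/576$.*

*(b) If $\epsilon\in(0,1]$ and $s\ge1+\epsilon$, then*
$$\Gamma_{\rm kn}\le500\,R\,(12/\epsilon)^{1+120N(R)/(\epsilon ms)}.$$

Fix $\epsilon,\xi>0$. Theorem 4(b) gives overhead $O(R^{1+\xi})$ once $ms$ is a large enough multiple of $N(R)/\ln R$. Theorem 4(a) gives overhead $\Omega(R)$ when $ms$ is a small multiple of the same quantity. In this sense, knowing the workload saves a factor of order $\ln R$ in $ms$, and no more. The hard instances in both theorems have $B/T=O(M\log M)$.

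The workload behind Theorem 4(a) shows why skew does more than hedge. Each learning curve is a staircase with a few plateaus, and each drop in loss reveals the right width for the next plateau. A skewed policy discards the trials that stall and gives larger widths to those with lower loss. A policy of small skew has time to offer only a small fraction of the widths. It must either overpay for training, or sample exponentially many more trials to find ones that happen to fit its schedule.

Taking the worst case over $\lambda$ gives the following.

**Corollary 5.** *Let $x=\ln M/(ms)$. Then*
$$\frac{e^{x/128}}{1400}\le\sup_\lambda\Gamma_{\rm un}\le e^{2x},\qquad\frac{e^{\sqrt x/40}}{1600}\le\sup_\lambda\Gamma_{\rm kn}\le e^{C_\epsilon(1+\sqrt x)}.$$
*The last inequality assumes $s\ge1+\epsilon$, and $C_\epsilon$ depends only on $\epsilon\in(0,1]$. Both lower bounds hold for power laws $\lambda(p)=p^\alpha$, with $\alpha$ depending on $x$.*

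At any fixed $s$, a bounded overhead for all $\lambda$ therefore requires $m=\Omega(\log M)$. By Theorem 2(a), $m=\lceil\log_2M\rceil$ gives overhead at most 2. SEER's number of brackets is thus of the optimal order, even if the tuner is told the workload.

Table 1 shows that the overhead depends strongly on the scaling law.

| $\lambda(p)$ | $\Gamma_{\rm un}$ | $\Gamma_{\rm kn}$ |
|---|---|---|
| Amdahl: $p/(1+f(p-1))$, $f\in(0,1]$ | at most 2 | at most 2 |
| $p^\alpha$, fixed $\alpha\in(0,1)$ | $\Theta\big((\ln M)^{1/\alpha-1}\big)$ | $(\ln M)^{1/\alpha-1+o(1)}$ |
| $1+\ln p$ | $M^{\Theta(1)}$ | $(\ln M)^{\Theta(1)}$ |
| worst case | $M^{\Theta(1)}$ | $e^{\Theta(\sqrt{\ln M})}$ |

**Table 1:** Overheads as $M\to\infty$, for fixed $m$ and $s\ge2$ with $ms\ge40$.

Finally, the assumption of some slack in the deadline cannot be dropped from Corollary 5.

**Proposition 6.** *Let $M\ge4$ be a perfect square and $\lambda(p)=\max(1,2p/M)$. Then $\Gamma_{\rm kn}(\lambda,1,1)\ge\sqrt M/1680$.*

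## 5 CONCLUSION

**Limitations:** The results are asymptotic, and we have not optimized the constants. They do not predict a gap at the widths of at most eight GPUs used in [2], and under Amdahl's law skew is worth little. We assume random sampling of configurations and one scaling function for all trials. Algorithm 2 is an existence result, since it ignores the cost of computing conditional probabilities. We do not determine the constant in the exponent for known workloads, or the exact known-workload overhead at $s=1$.

**Summary:** We bounded the cost of limiting the number of simultaneous widths from above and below, for every scaling function. For worst-case scaling and a fixed extension of the deadline, SEER's logarithmic number of brackets cannot be reduced by more than a constant factor without an unbounded loss in budget. This remains true when the workload is known.

## A PROOFS OF THEORETICAL RESULTS

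In all of our constructions the target loss is 0. The curves are nonincreasing and converge uniformly, so they lie within the model of [2]. We will use
$$2^j\le\lambda(p_j)<2^{j+1},\tag{2}$$
which holds because $\lambda(p)\le\frac p{p-1}\lambda(p-1)\le2\lambda(p-1)$ for $p\ge2$.

For a run of a policy, let $\tau(p)$ be the total time during which some trial has width $p$. If the policy has skew $m$ and deadline $T'$, then
$$\sum_p\tau(p)\le mT'.\tag{3}$$

**Proof of Fact 1.** The segments have total length at most $mst$, so they fit in $m$ lanes. Each has length at most $st$, so a segment that is cut between two lanes does not overlap itself in time. Each lane uses one width at a time. A trial with $p\in I$ needs time $t\lambda(p)/\lambda(p_I)\le v_It$, and pays at most $R$ times the original price for the same work. □

### A.1 Unknown Workloads

Let $\ell_0(w)=(1+e^{-w})/2$. The *null run* of a policy is its run when every curve equals $\ell_0$. Let $Y(w)$ be the number of trials that reach work $w$ in the null run. In the workload $\mathrm{Needle}(w,\theta)$, each trial is a *winner* with probability $\theta$. All curves equal $\ell_0$, except that a winner has loss 0 from work $w$ onward.

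**Lemma 7.** *A policy succeeds on $\mathrm{Needle}(w,\theta)$ with probability $\mathbb E[1-(1-\theta)^{Y(w)}]$. If this is at least $1-\delta$, then $\mathbb P(Y(w)\ge\delta/\theta)\ge1-2\delta$.*

*Proof.* Fix the policy's coins. The run agrees with the null run until a winner is observed at work at least $w$. So it succeeds exactly when one of the $Y(w)$ trials is a winner. The second claim follows from $1-(1-\theta)^Y\le\delta+\mathbf 1\{Y\ge\delta/\theta\}$. □

**Proof of Theorem 2.** For (a), cut $[M]$ at the points $M^{i/k}$ into at most $k$ groups. Use the largest member of each group as its substitute. Every load is 1, and $\kappa(p_I)/\kappa(p)\le p_I/p\le M^{1/k}$. Now apply Fact 1.

For (b), recall that $ms<k+1$. We can therefore fix $D\ge2$ and $\zeta>0$, depending only on $m,s$, such that
$$ms\,\frac{D+1}{D-1}=(1-\zeta)(k+1).$$
Let $\rho=M^{1/k}$, which is a power of 2, and take $M$ large enough that $\rho>D$. Let $\lambda$ interpolate linearly between the points $(\rho^i,D^i)$ for $i=0,\dots,k$. The slopes are positive, decreasing and less than 1. Hence $\lambda$ is a strictly increasing, concave scaling function. The workloads are
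$$\mathrm{Needle}(D^iT,\theta_i),\qquad\theta_i=\min\{1,\rho^i\ln(1/\delta)/M\},\qquad i=0,\dots,k.$$

*SEER succeeds.* The defaults are $\eta=4$, $\nu=2$ and $p_{\min}=t_{\min}=1$. Algorithms 2 and 3 of [2] then give $R_\star=4^K$, $t_1=4$, $B_0=K4^K$ and $q_\star=\log_2(2M)$. There are $K$ stages, of total length $T$. The nonempty brackets have widths $p=1,2,4,\dots,M$. The bracket of width $p$ starts with $4^{K-1}M/p$ trials and has $M/p$ in the last stage.

Between stages, SEER assigns survivors with lower loss to wider brackets [2, Sections 3.1 and 3.4]. In the null run, wider brackets already have strictly lower loss, so no survivor changes bracket. Thus $Y(D^iT)\ge M/\rho^i$. By Lemma 7, SEER succeeds on each workload with probability at least $1-\delta$.

*Small skew is expensive.* Call $p$ *slow for $i$* if $\lambda(p)\le(1+1/D)D^i$. Every width is slow for $k$. We claim that a width which is not slow for $i$ satisfies
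$$\kappa(p)\ge\rho^{i+1}/D^{i+3}.\tag{4}$$
For $p\ge\rho^{i+1}$, this follows from the monotonicity of $\kappa$. Otherwise $\rho^i<p<\rho^{i+1}$ and
$$D^i+D^{i-1}<\lambda(p)\le D^i+D^{i+1}p/\rho^{i+1}.$$
So $p>\rho^{i+1}/D^2$, and (4) follows from $\lambda(p)\le D^{i+1}$.

Take an $(sT,B')$-policy of skew $m$ that succeeds with probability at least $1-\delta$ on each workload. By Lemma 7 and a union bound, it has a null run in which $Y(D^iT)\ge\delta/\theta_i$ for all $i$. In this run, let $V_i$ be the sum of $\tau(p)\lambda(p)$ over the widths that are slow for $i$. No trial gains more than $V_i$ work at these widths. Summing a geometric series for each $p$ and using (3),
$$\sum_{i=0}^k\frac{V_i}{D^i}\le\Big(1+\frac1D\Big)\frac D{D-1}\,msT=(1-\zeta)(k+1)T.$$
Hence $V_i\le(1-\zeta)D^iT$ for some $i$. Every trial that reaches $D^iT$ then does at least $\zeta D^iT$ work at widths that are not slow for $i$. There is at least one such trial, so $i<k$. By (4),
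$$B'\ge\frac\delta{\theta_i}\cdot\zeta D^iT\cdot\frac{\rho^{i+1}}{D^{i+3}}\ge\frac{\delta\zeta}{D^3\ln(1/\delta)}\,\rho MT.$$
The second inequality in (b) follows from $T\ge4^K$. □

The next lemma underlies both lower bounds for general $\lambda$. From here on, let
$$V_j=\sum_{p\text{ cheap for }j}\tau(p)\lambda(p).$$
This bounds the work that any one trial gains at widths that are cheap for $j$.

**Lemma 8.** *There is a probability distribution $\mu$ on $\{0,\dots,J\}$, depending only on $\lambda$ and $R$, with the following property. In every run with skew $m$ and deadline $T'$, and for every $z>0$,*
$$\mu\{j:V_j\ge z2^j\}\le\frac{2mT'}{zN(R)}.$$

*Proof.* Set $1/\Lambda_{J+1}=0$ and $u_j=2^j(1/\Lambda_j-1/\Lambda_{j+1})$. A width that is cheap for $j$ is cheap for all higher levels, so $u_j\ge0$. Also,
$$\sum_ju_j=\frac1{\Lambda_0}+\sum_{j\ge1}\frac{2^{j-1}}{\Lambda_j}\ge\frac{N(R)}2.$$
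Let $\mu$ be proportional to $u$. Let $j(p)$ be the first level for which $p$ is cheap, and ignore widths that have no such level. Telescoping gives
$$\sum_ju_j\frac{V_j}{2^j}=\sum_p\tau(p)\frac{\lambda(p)}{\Lambda_{j(p)}}\le\sum_p\tau(p)\le mT'.$$
Markov's inequality completes the proof. □

Both upper bounds use the following grouping.

**Lemma 9.** *For $\epsilon\in(0,1]$ and $R\ge1$, there is a grouping with markup $R$, all loads at most $1+\epsilon$, and total load at most $10N(R)/\epsilon$.*

*Proof.* Fix $j$ and write $y=2^j/\Lambda_j$. The widths with $2^j\le\lambda(p)<2^{j+1}$ form an interval that starts at $p_j$. Make one group from those with $\lambda(p)\le\Lambda_j$. Its substitute is a width attaining the maximum in (1). The markup condition holds because $p\ge p_j$, and the load is at most $\min(1,2y)$.

If any widths of this interval remain, then $y>1/2$. Group them by which of the $\lceil1/\epsilon\rceil$ ranges $[2^j(1+i\epsilon),\,2^j(1+(i+1)\epsilon))$ contains $\lambda(p)$. Use the least member of each group as its substitute. These groups have markup 1 and loads at most $1+\epsilon$. Their total load is at most $\lceil1/\epsilon\rceil(1+\epsilon)\le4/\epsilon\le8y/\epsilon$. Summing over $j$ proves the lemma. □

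**Proof of Theorem 3.** Part (b) follows from Lemma 9 and Fact 1.

For (a), take $\mu$ from Lemma 8 and let $A=(J+1)M$. For each $j$ with $\mu_j>0$, set $n_j=\lceil A\mu_j/p_j\rceil$, and consider the workload $\mathrm{Needle}(2^j,\min\{1,2/n_j\})$. Let $\pi$ run a single stage of length 1, with $n_j$ trials at width $p_j$ for each such $j$. It costs at most $B=2A$. It solves each workload, since $1-e^{-2}>3/4$.

Suppose that an $(s,B')$-policy of skew $m$ solves them all, and consider its null run. By Lemma 7, the event $E_j=\{Y(2^j)\ge n_j/8\}$ has probability at least $1/2$. By Lemma 8, the set $G=\{j:V_j\ge2^j/4\}$ always has $\mu(G)\le8ms/N(R)\le1/4$.

Let $j\notin G$. A trial that reaches $2^j$ does at least $2^j/4$ of its work in the range $(2^{j-1},2^j]$ at a price above $R\kappa(p_j)$. By (2), this costs at least $Rp_j/8$. On $E_j$, the total spent in this range is therefore at least $Rn_jp_j/64\ge RA\mu_j/64$. The ranges are disjoint, so
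$$B'\ge\frac{RA}{64}\,\mathbb E\Big[\sum_j\mu_j\mathbf 1_{E_j}-\mu(G)\Big]\ge\frac{RA}{256}=\frac{RB}{512}.\qquad\square$$

### A.2 Known Workloads

We first analyze Algorithm 2.

**Lemma 10.** *For suitable $T_1,\dots,T_H$, Algorithm 2 is a $\big((1+2\epsilon)T,\ 500(3/\epsilon)^HB\big)$-policy that solves the workload. Each of its stages uses widths from a single tier.*

*Proof.* The deadline, the budget and the last claim hold by construction. We must bound the success probability.

Under $\pi$, the success probabilities of the individual trials sum to at least $3/4$. Their expected costs sum to at most $B$. So the index required in line 1 exists. Let $S$ be the event that this trial succeeds. Let $g_n$ be its width in stage $n$ of $\pi$, and let $t_n$ be the length of that stage. We set $g_n=0$ if the trial is paused or $\pi$ has ended. Both quantities are determined by the information that defines $Z_{n-1}$, and $\mathbb E\sum_ng_nt_n\le2Bq$. The sequence $(Z_n)$ is a nonnegative martingale with mean $q$.

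*Time.* First consider a copy that is never abandoned. A stage takes longer than $t_n$ only if its width is lowered. In that case, if the stage belongs to tier $h$, the new width is
$$g'=b_{h+1}-1\ge b_{h+1}/2>WZ_{n-1}/2.$$
The new length is $t_n\lambda(g_n)/\lambda(g')\le t_ng_n/g'$. On $S$, every $Z_n$ is almost surely positive, and the total running time is at most $T+\Delta$, where
$$\Delta=\frac2W\sum_n\frac{g_nt_n}{Z_{n-1}}.$$
Conditioning the $n$th term on the information that defines $Z_{n-1}$ gives
$$\mathbb E[\mathbf 1_S\Delta]\le\frac2W\cdot2Bq=\frac{\epsilon Tq}2.$$
So with probability at least $q/2$, the event $S$ occurs and the running time is at most $(1+\epsilon)T$.

*Timetable.* Let $\sigma_h$ be the running time of this copy in tier $h$. Draw $(T_h)$ uniformly from the simplex $\{T_h\ge0,\ \sum_hT_h=(1+2\epsilon)T\}$, independently of the copy. Suppose $\sum_h\sigma_h\le(1+\epsilon)T$. The points with $T_h\ge\sigma_h$ for all $h$ then form a smaller simplex, of relative volume
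$$\Big(1-\frac{\sum_h\sigma_h}{(1+2\epsilon)T}\Big)^{H-1}\ge(\epsilon/3)^{H-1}.$$
At these points the copy is not abandoned. By averaging, there is a fixed timetable under which a copy succeeds with probability at least $(q/2)(\epsilon/3)^{H-1}$. We use that timetable.

*Cost.* A stage whose width is not raised costs no more than it does under $\pi$. A raised stage runs at width $b_h$ during period $h$, for some $h\ge2$. It can occur only if $\sup_nZ_n\ge b_h/W$, which has probability at most $Wq/b_h$ by Ville's inequality. The expected cost of a copy is therefore at most
$$2Bq+\sum_{h\ge2}\frac{Wq}{b_h}\,b_hT_h\le\frac{26Bq}\epsilon.$$

There are at most $7(3/\epsilon)^{H-1}/q$ copies. Without the halting rule, their expected total cost is at most $61(3/\epsilon)^HB$, and they all fail with probability at most $e^{-3}$. By Markov's inequality, the halting rule is triggered with probability at most $1/8$. Since $e^{-3}+1/8<1/4$, the workload is solved. □

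For the lower bounds, we need a standard estimate. If $X_1,\dots,X_g$ are binomial variables with means at most $z$, not necessarily independent, then Jensen's inequality gives
$$\mathbb E\max_iX_i\le\ln\sum_i\mathbb Ee^{X_i}\le\ln g+2z.\tag{5}$$

**Proof of Theorem 4.** For (b), let $s'=s/(1+\epsilon/2)$. Then $s'\ge1+\epsilon/4$ and $s'\ge2s/3$. Apply Lemma 9 with $\epsilon/4$. Each load is at most $s'$, and the total is at most $40N(R)/\epsilon$. Scan the groups in order, and start a new tier whenever the load of the current tier would exceed $ms'$. Any two consecutive tiers have total load above $ms'$, so
$$H\le1+\frac{80N(R)}{\epsilon ms'}\le1+\frac{120N(R)}{\epsilon ms}.$$
Now apply Lemma 10 with $\epsilon/4$, followed by Fact 1 with $s'$.

For (a), take $\mu$ from Lemma 8. Set $a=\lceil\log_2R\rceil$ and $A=4(J+1)M$. Since $a\le3\ln R$, we have $N(R)\ge128\,ams$.

*The workload.* A trial draws $a$ independent levels from $\mu$, which we sort as $j_1\le\dots\le j_a$. It also draws an independent uniform $U\in[0,1]$. Let
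$$w_0=1,\qquad w_i=w_{i-1}+\lambda(p_{j_i})/a\quad(i=1,\dots,a).$$
Its curve is a right-continuous step function that starts at 1 and has only the following drops.

- At work $w_{i-1}$, for $i=1,\dots,a$, it drops to $1/(1+i+j_i)$ if $U\le1/p_{j_i}$.
- At work $w_a$, it drops to 0 if $U\le1/A$.

The thresholds are nonincreasing, so a curve that misses one drop misses all later ones. Call a trial a *finalist* if $U\le1/M$ and a *winner* if $U\le1/A$. It *finishes* if it reaches $w_a$. Its $i$th *plateau* is the range $(w_{i-1},w_i]$.

*A skewed policy.* Run $3A$ trials at width 1 for time 1. Then run $a$ stages of length $1/a$. In the $i$th of these, keep the trials whose loss has just dropped, read $j_i$ from the loss, and use width $p_{j_i}$. Every winner finishes by time $T=2$.

Given $j_i$, a trial takes part in stage $i$ with probability $1/p_{j_i}$. So each trial has expected cost 2. Halt before the cost would exceed $B=48A$. The failure probability is at most $e^{-3}+1/8<1/4$, so this $(2,48A)$-policy solves the workload.

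*Policies of skew $m$.* Consider a $(2s,B')$-policy of skew $m$. All curves agree on $[0,1)$. We may therefore draw an i.i.d. sequence of curves in advance, and assign the $r$th one to the $r$th trial that the policy commits to bringing to work 1, breaking ties by index. Since $\kappa\ge1$, only indices $r\le B'$ are used. Let $C_{r,i}$ be the cost spent on the $i$th plateau of trial $r$, and write $j_{r,i}$ for its level.

Fix the coins, all levels, and every $U_{r'}$ with $r'\ne r$. As $U_r$ varies over $[0,1/p_{j_{r,i}}]$, the curve of trial $r$ does not change before the end of its $i$th plateau. So the policy's choices do not change, up to and including the stage in which that plateau is completed, if it ever is. In particular, $C_{r,i}$ is constant on this range of $U_r$. The range contains $[0,1/M]$, so
$$\mathbb E\Big[\mathbf 1\{U_r\le1/M\}\frac{C_{r,i}}{p_{j_{r,i}}}\Big]=\frac1M\,\mathbb E\big[\mathbf 1\{U_r\le1/p_{j_{r,i}}\}\,C_{r,i}\big].$$
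Summing over $r$ and $i$,
$$\mathbb E\sum_{r\text{ finalist}}\ \sum_{i=1}^a\frac{C_{r,i}}{p_{j_{r,i}}}\le\frac{B'}M.\tag{6}$$
For the same reason, whether trial $r$ finishes is constant over $U_r\in[0,1/M]$. If $F$ is the number of finalists that finish, it follows that
$$\mathbb P(\text{success})\le\frac MA\,\mathbb EF.\tag{7}$$

Let $G=\{j:V_j\ge2^j/(2a)\}$. This set is random, but by Lemma 8 it always has $\mu(G)\le8ams/N(R)\le1/16$. Say that a trial *fits* a set of levels if at least $a/2$ of its levels, counted with multiplicity, lie in that set. We count the finalists that finish according to whether they fit $G$.

Suppose that trial $r$ finishes and does not fit $G$. Then more than $a/2$ of its plateaus have a level $j\notin G$. Such a plateau has length $\lambda(p_j)/a>2V_j$. So at least half of it is trained at a price above $R\kappa(p_j)$, which costs at least $Rp_j/(2a)$. Hence $\sum_iC_{r,i}/p_{j_{r,i}}\ge R/4$. By (6), the expected number of such finalists is at most $4B'/(MR)$.

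Next, fix a set $G'$ with $\mu(G')\le1/16$. A random trial fits $G'$ with probability at most $2^a16^{-a/2}=2^{-a}\le1/R$. The number of indices $r\le B'$, used or not, that are finalists and fit $G'$ is thus binomial with mean at most $B'/(MR)$. There are at most $2^{J+1}$ such sets, and $G$ is always one of them. By (5), the expected number of finalists that fit $G$ is at most $J+1+2B'/(MR)$.

Substituting both counts into (7) gives
$$\mathbb P(\text{success})\le\frac14+\frac{6B'}{AR}.$$
Solving the workload therefore requires $B'\ge AR/12=RB/576$. □

**Proof of Proposition 6.** Let $d=\sqrt M$ and $A=4Md$. A trial draws $b$ uniformly from $\{1+1/d,1+2/d,\dots,2\}$, and an independent uniform $U\in[0,1]$. Its loss starts at 1. It drops to $1/2$ at work $b$ if $U\le1/M$ (a finalist), and to 0 at work $6-b$ if $U\le1/A$ (a winner). A trial finishes if it reaches $6-b$.

A skewed policy runs $3A$ trials in stages of length $1/d$. Each trial has width 1 until its loss drops, and width $M$ afterwards. Every finalist finishes at time $T=3$, and each trial has expected cost at most 5. With a halting rule at $B=120A$, this policy solves the workload as before.

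Now take a $(3,B')$-policy of skew 1, and index its trials as in the previous proof. Inequality (7) holds for the same reason. Let $C_r$ be the cost of the work on trial $r$ up to its value of $b$. This does not depend on $U_r$, so $\mathbb E\sum_{r\text{ finalist}}C_r\le B'/M$. Put $\gamma=1/(5d)$. In expectation, at most $B'/(M^2\gamma)=5B'/(Md)$ finalists have $C_r>M\gamma$.

We claim that all trials that finish with $C_r\le M\gamma$ have the same $b$. Suppose that two of them, $r$ and $r'$, have values $b<b'$. Let $t$ be the time at which $r'$ reaches work $b'$. Speeds are at most 2 and $r'$ finishes, so $t\le b'$. Since $\lambda(p)\le1+p/M$, trial $r'$ has run for time at least $b'-\gamma$ by then. Thus $t\ge b'-\gamma$, and $r'$ is paused for at most $\gamma$ during $[0,t]$.

Whenever $r'$ is running, $r$ runs no faster, because the skew is 1. So $r$ has work at most $b'+2\gamma$ at time $t$. To finish, it must by then have work at least
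$$6-b-2(3-t)\ge2b'-b-2\gamma.$$
This gives $b'-b\le4\gamma<1/d$, a contradiction.

Apply (5) to the numbers of finalists with each of the $d$ values of $b$. Together with the earlier count, this gives $\mathbb EF\le\ln d+7B'/(Md)$. By (7), the success probability is at most $1/4+7B'/(Ad)$. Solving the workload requires $B'\ge Ad/14=Bd/1680$. □

### A.3 Particular Scaling Functions

Write $L=\ln M$. For $\lambda(p)=p^\alpha$, let $\beta=\alpha/(1-\alpha)$, so that $\lambda=\kappa^\beta$. By (2), $\Lambda_j<2^{j+1}R^\beta$. The width $\min(M,\lfloor p_jR^{1/(1-\alpha)}\rfloor)$ is cheap for $j$, so $\Lambda_j\ge\min(\lambda(M),2^{j-1}R^\beta)$. Therefore
$$\tfrac12(J+1)R^{-\beta}\le N(R)\le2+2(J+1)R^{-\beta},\qquad J=\lfloor\alpha\log_2M\rfloor.\tag{8}$$

**Proof of Corollary 5.** Given $R>1$, choose $\alpha=1/(1+\ln R)$, so that $R^\beta=e$. Then (8) gives $N(R)\ge L/(4(1+\ln R))$. Apply Theorem 3(a) with $1+\ln R=x/128$, and Theorem 4(a) with $1+\ln R=\sqrt x/40$. If either choice gives $R<2$, the corresponding lower bound is less than 1 and holds trivially.

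The bound $e^{2x}$ follows from Theorem 2(a), since $\lfloor ms\rfloor\ge ms/2$. For the last bound, take any $\lambda$ and $R>1$, and classify the levels by $\lfloor\log_R\kappa(p_j)\rfloor$. There are at most $1+L/\ln R$ classes. If $j^*$ is the highest level in a class, then $\Lambda_j\ge2^{j^*}$ for every $j$ in that class. So each class contributes less than 2 to (1), and $N(R)\le2+2L/\ln R$. Now apply Theorem 4(b) with $\ln R=\sqrt x$. □

**Proof of the entries in Table 1.** For Amdahl's law, use one group with substitute $\min(M,\lceil1/f\rceil)$. Its markup and its load are both at most 2, so Fact 1 applies.

For a fixed power law, take $R^\beta=J+1$. Then (8) gives $N(R)\le4$, and Theorem 3(b) with $\epsilon=1$ bounds both overheads by $R$. For the lower bounds, let $c>0$ be a small constant. Use $R^\beta=cL$ in Theorem 3(a), and $R^\beta=cL/\ln L$ in Theorem 4(a).

For $\lambda(p)=1+\ln p$, we have $\sqrt p/2\le\kappa(p)\le p$. A width that is cheap for $j$ is thus at most $(2Rp_j)^2$, which gives $\Lambda_j\le2\ln(2R)+2^{j+2}$. Every level with $2^j\ge\ln(2R)$ contributes at least $1/6$ to (1). For $R\ge2$, it follows that
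$$N(R)\ge\frac16\Big(\log_2\frac L{\ln(2R)}-1\Big).$$
For a small constant $c>0$, use $R=M^c$ in Theorem 3(a) and $R=L^c$ in Theorem 4(a). The upper bounds follow from Theorem 2(a), and from Theorem 4(b) with $N(1)\le J+1=O(\ln L)$. The last row is Corollary 5. □
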